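# Intermittent Cooperation of Many Agents with Group-Dependent Delays: Exponential Regrouping and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$ agents that travel on an undirected graph and may wait for each other at nodes. The delay at a node is an arbitrary nonincreasing function of the number of agents that pass it together. For two agents, Shedlezki and Agmon showed that one cooperation segment suffices, and computed the social optimum and the non-dominated Pure Nash Equilibria (PNE) in polynomial time. We prove that the number of segments needed for a Pareto-optimal outcome of $k$ agents is $2^{\Theta(k)}$ in the worst case. The upper bound is independent of the graph, and yields the whole Pareto frontier in polynomial time for every fixed $k$. When $k$ is part of the input and times are written in binary, the decision version of the social optimum is PSPACE-complete. The hard instances use nodes that require large groups, but involve no conflict of interest. As a result, when agents commit to timetables, every non-dominated PNE may need exponentially many segments, and it is PSPACE-hard to decide whether some PNE meets a deadline.

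## 1 Introduction

Picture a fleet of delivery robots in a building with heavy doors. One robot opens a door slowly, and several open it quickly. Robots may therefore detour to meet, pass some doors together, and split up to help elsewhere. How often must they regroup in an optimal plan?

Shedlezki and Agmon [1] introduced this setting for two self-interested agents, under the name IC2PP. They found that cooperation, though allowed to be intermittent, takes a simple form. Both at equilibrium and at the social optimum, the agents join at most once, travel together, and part. Their polynomial-time algorithms rest on this structure, and they leave the case of $k>2$ agents open.

One might expect the structure to remain simple. An extra agent at a node never increases its delay, and two agents that separate and meet again could have stayed together. The obstacle is that each of them may be helping someone else in the meantime. We show that such obligations can be nested, and we bound how far the nesting can go. For arbitrary nonincreasing group-dependent delays, we prove the following.

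1. **The number of segments is $2^{\Theta(k)}$.** Every plan can be replaced, without delaying any agent, by one with fewer than $5^k$ cooperation segments (Theorem 1). For every $k\ge 6$, some instance requires at least $2^{\lfloor k/3\rfloor-1}$ segments in every Pareto-optimal plan and every non-dominated PNE (Theorem 3).
2. **Optimal planning is polynomial for every fixed $k$.** The Pareto frontier, the social optimum, and a plan in the core (if one exists) can be computed in polynomial time (Theorem 2 and Corollary 1).
3. **The general problem is PSPACE-complete.** This holds with $k$ in the input and binary times, even for a common target. Deciding whether some PNE meets a deadline is PSPACE-hard, and non-dominated PNEs can require superpolynomially long paths (Theorem 4 and Corollary 2).

The equilibrium statements refer to the timetable game of Section 3. The positive results concern achievable arrival times, as is appropriate for binding agreements. We do not claim that the replacement in Theorem 1 preserves equilibrium.

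## 2 Related Work

The closest work is [1]. Its Cooperation Continuity lemma lets one agent follow the other between two meetings, and its appendix uses this to optimize social welfare. Our Lemma 1 extends that argument to groups, where an agent that changes its route may abandon a third party. Routing everyone through a single meeting resembles the pivot technique for temporal spanners [2]. Here the rerouting must also preserve the size of every group that remains in use.

In Team Coordination on Graphs with Risky Edges, robots lower each other's traversal costs. Zhou et al. [3] prove NP-hardness and solve the problem by shortest paths in the graph of joint positions. Waiting is free in that model. In ours it delays arrival, so positions alone do not describe the state. Directed Steiner Network is also polynomial for a fixed number of terminals [4], but sharing an edge there requires no synchronization.

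The social optimum of timed network games with clocks is PSPACE-complete [5]. That hardness comes from the clock guards and resets of timed automata, and is present with a single player. Our graphs have neither feature, and a single agent faces an ordinary shortest-path problem.

Several models in which agents obstruct each other have short solutions. Solvable pebble motion instances on undirected graphs need only polynomially many moves [6]. The social optimum of dynamic network congestion games is in NP when the players are listed explicitly [7]. Our results show that purely beneficial interaction can force much longer plans.

## 3 ICkPP: Problem Definition

> In the **Intermittent Cooperation-Based $k$-Agent Path Planning (ICkPP)** problem, $k$ agents travel from their start nodes to their targets. Agents that pass a node together incur a delay that depends on their number. Each agent wants to arrive as early as possible.

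An instance consists of a connected undirected graph $G=(V,E)$, integer travel times $\tau_{uv}\ge1$, integer delays
$$\tau_v^1\ge\tau_v^2\ge\dots\ge\tau_v^k\ge0\qquad(v\in V),$$
and agents $a_1,\dots,a_k$ with start nodes $s_i$ and targets $g_i$. Times are written in binary. As in [1], a path is a sequence of adjacent nodes, and no delay is incurred at its first or last visit. Paths may repeat nodes.

**Definition 1 (Plan).** A *plan* assigns each agent a path from its start node to its target, and partitions all interior visits into *meetings*. A meeting $x$ consists of visits to one node $v$ by a nonempty set $A(x)$ of distinct agents. It has a start time $t(x)$, by which all its members must have arrived. They leave at time $t(x)+\tau_v^{|A(x)|}$. Every agent leaves its start node at time $0$. The *outcome* of a plan is the vector of arrival times at the ends of the paths.

An outcome *dominates* another if it is no larger in any coordinate and smaller in some. The non-dominated outcomes form the *Pareto frontier*, and plans that attain them are *Pareto-optimal*.

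Write $x\to y$ if some agent attends $x$ and $y$ consecutively. This implies $t(x)<t(y)$. Let $\preceq$ be the reflexive and transitive closure of $\to$.

**Definition 2 (Cooperation Segment).** A meeting $x$ is *linked* to $y$ if $A(x)=A(y)$ and $y$ is the next meeting of every member of $x$. A *leg* is a maximal sequence of successively linked meetings. A *cooperation segment* is a leg with at least two agents.

The legs partition the meetings. The cooperative strategies of [1] have at most five legs: two for joining, one for cooperating, and two for departing.

In the *timetable game*, each agent commits in advance to a path and a start time for each interior visit. These times replace the waiting marks of [1], which refer to a unique partner. Agents present at the same node with the same start time form a meeting. An agent that misses a start time drops out and has arrival time $\infty$. A *PNE* is a joint strategy in which no agent can arrive earlier by changing only its own strategy. It is *non-dominated* if no PNE has a dominating outcome.

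A joint strategy without dropouts is a plan. Conversely, the timetable of a plan is a joint strategy with no later arrivals, since merging simultaneous meetings at a node cannot increase a delay.

## 4 Structure of Optimal Cooperation

Fix an outcome $T$. Among the plans whose outcome is coordinatewise at most $T$, choose one with the fewest meetings. Subject to this, maximize $\sum_x|A(x)|$. We call the chosen plan *reduced*. List its meetings by start time, breaking ties arbitrarily.

### 4.1 Cooperation continuity for groups

We first consider a set of agents during a period in which it has no contact with the others.

**Definition 3 (Block).** A *block* $(S,J)$ consists of a nonempty set $S$ of agents and an interval $J$ of the list, such that every $x\in J$ has $A(x)\subseteq S$ or $A(x)\cap S=\emptyset$. Meetings of the first kind are its *block meetings*. A block meeting $x$ is *gathering* if every agent of $S$ attends a block meeting $y\preceq x$. It is *spreading* if every agent of $S$ attends a block meeting $y\succeq x$.

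**Lemma 1 (Group Continuity).** *In a reduced plan, a block meeting $x$ that is both gathering and spreading has $A(x)=S$.*

*Proof.* A $\to$-chain between two block meetings stays in $J$, and its consecutive meetings share an agent. Hence it consists of block meetings. Let $K$ be the set of block meetings comparable with $x$ under $\preceq$.

Suppose $A(x)\ne S$. For each agent $a\in S\setminus A(x)$, let $u$ be its last block meeting with $u\preceq x$, and $u'$ its first block meeting with $x\preceq u'$. Then $u$ precedes $u'$. The block meetings of $a$ outside $K$ are exactly its meetings strictly between $u$ and $u'$. Replace this part of its path by a chain from $u$ through $x$ to $u'$. Make all these replacements at once, and keep the start times.

All block meetings attended by agents of $A(x)$ already lie in $K$. Thus every block meeting outside $K$ loses all its members and disappears. Every other meeting keeps all its members, so no delay increases. Each step between meetings in the new paths was made by some agent in the old plan, and is therefore still completed in time. Each agent keeps its first and last steps, so the outcome is still at most $T$.

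The new plan either has fewer meetings, or has the same meetings and a larger total attendance, since $x$ has gained members. Both contradict the choice of the plan. ∎

### 4.2 A bound independent of the graph

**Theorem 1.** *For every plan of $k$ agents there is a plan with fewer than $5^k$ legs in which no agent arrives later.*

*Proof.* Take a reduced plan. Define
$$U(1)=1,\qquad U(b)=4\sum_{r=1}^{b-1}U(r)+2b-3\quad(b\ge2).$$
We show by induction on $b=|S|$ that the block meetings of any block $(S,J)$ lie in at most $U(b)$ legs. For $b=1$ they are consecutive meetings of a lone agent, and lie in one leg.

Let $b\ge2$, and let $y$ be a block meeting that is not gathering. Scan $J$ backward from $y$, maintaining a set $R$ that starts as $A(y)$. When a meeting has members both inside and outside $R$, call it a *jump* and add its members to $R$. Throughout the scan, $R\subseteq S$, and every agent of $R$ attends a scanned block meeting that is $\preceq y$. Hence $R$ never equals $S$, and there are at most $b-2$ jumps.

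Removing the jumps cuts the scanned interval into pieces, each with a different value of $|R|$. On each piece $J'$, both $(R,J')$ and $(S\setminus R,J')$ are blocks. By induction, the block meetings up to and including $y$ lie in at most
$$H=\sum_{r=1}^{b-1}\bigl(U(r)+U(b-r)\bigr)+b-2$$
legs. Symmetrically, the block meetings from a non-spreading one onward lie in at most $H$ legs.

Apply these bounds to the last non-gathering and the first non-spreading block meeting, where they exist. The remaining block meetings are consecutive, and each has group $S$ by Lemma 1. They therefore lie in one leg. The total is at most $2H+1=U(b)$.

The set of all agents and the whole list form a block. Finally, $U(2)=5$ and $U(b+1)=5U(b)+2$ for $b\ge2$. Thus $U(b)=(11\cdot5^{b-2}-1)/2<5^b$ for $b\ge 2$. ∎

## 5 Mapping the Pareto Frontier

Theorem 1 reduces planning to choosing the groups and endpoints of a bounded number of legs. Let $\delta_j(u,v)$ be the length of a shortest path from $u$ to $v$, counting travel times and the delay $\tau^j$ at every node, including both ends. In particular, $\delta_j(u,u)=\tau_u^j$.

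A *skeleton* is a sequence of fewer than $5^k$ triples $(A,u,v)$, where $A$ is a nonempty set of agents and $u,v\in V$. Let $(A_1,u_1,v_1),\dots,(A_p,u_p,v_p)$ be the triples containing $a_i$, in order. The skeleton is *valid* if, for every agent $a_i$, the pairs $s_iu_1,\ v_1u_2,\ \dots,\ v_pg_i$ are edges. When $p=0$, we require $s_i$ and $g_i$ to be equal or adjacent.

**Algorithm 1 (Pareto Frontier).**

1. Compute all values $\delta_j(u,v)$ and corresponding paths.
2. For every valid skeleton, process its triples in order. For $(A,u,v)$, the group $A$ starts at $u$ when its last member arrives, follows the stored path, and leaves $v$ after $\delta_{|A|}(u,v)$ time units. Record the resulting plan.
3. Return one plan for each recorded outcome that no recorded outcome dominates.

**Theorem 2.** *Algorithm 1 returns a plan for every outcome on the Pareto frontier, and no other plans. For every fixed $k$, it runs in polynomial time.*

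*Proof.* Every valid skeleton produces a plan. Conversely, take any plan and apply Theorem 1. Order the resulting legs by their first start times, and write down their groups and endpoints. This gives a valid skeleton. By induction along it, the algorithm starts and finishes each leg no later than that plan does. So every outcome is coordinatewise at least some recorded outcome, and Step 3 returns exactly the frontier.

There are at most $(2^k|V|^2)^{5^k}$ skeletons. Evaluating and comparing them takes $(2^k|V|^2)^{O(5^k)}$ times a polynomial in the input length. ∎

A nonempty coalition *blocks* a plan if its members, with all other agents removed, have a plan in which each arrives strictly earlier. The *core* is the set of plans that no coalition blocks.

**Corollary 1.** *For fixed $k$, one can in polynomial time minimize any polynomial-time computable objective that is nondecreasing in the arrival times. One can also find a plan in the core or report that the core is empty.*

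*Proof.* Such an objective attains its minimum on the frontier. A plan that dominates an unblocked plan is unblocked. It therefore suffices to compare each frontier outcome with the frontiers of the $2^k-1$ coalitions. ∎

This covers total travel time and makespan, as well as the Nash and egalitarian bargaining rules applied to deterministic plans.

## 6 Forced Regrouping

### 6.1 Modules

Both lower bounds use nodes that are passable only by sufficiently large groups.

**Definition 4 (Module).** A *module* is an undirected graph with positive integer edge lengths, an integer *duration* $L$, a *quota* $q(v)\ge1$ at each node, and disjoint sets of input and output nodes of quota $1$. Fix how many agents start at each input and how many end at each output, with equal totals. A *run* moves the agents from the inputs to the outputs within a time window of length $L$. Agents may wait at nodes, and it does not matter which agent ends where. Whenever an agent leaves a node $v$, at least $q(v)$ agents must leave $v$ at that moment.

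Quotas not stated below equal $1$. The *closure* of a module is the following ICkPP instance.

- The *original* agents start at the inputs.
- For each output $o$ at which $\nu_o\ge1$ agents must end, add a node $y_o$ of quota $\nu_o+1$, joined to $o$ by an edge of length $2L$. Add one *collector* agent, starting at a new leaf joined to $y_o$ by an edge of length $3L$.
- Join every $y_o$ to a new node $f$, and join $f$ to the common target $g$, by edges of length $1$. The quota of $f$ is the total number $k$ of agents. Any number of *padding* agents may start at leaves joined to $f$ by edges of length $1$.
- Put $D=3L+2$. Set $\tau_v^j=0$ for $j\ge q(v)$, and $\tau_v^j=D+1$ otherwise.

**Lemma 2 (Closure).**

*(a) Suppose some agent arrives by time $D$ in a plan or joint strategy. Then it arrives exactly at $D$, and the movements of the original agents before they leave the module form a run.*

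*(b) If a run exists, then some plan and some PNE have all arrival times equal to $D$. So do all Pareto-optimal plans and all non-dominated PNEs.*

*Proof.* (a) The agent passes $f$ with zero delay, so all $k$ agents meet at $f$ by time $3L+1$. Before the first such meeting, nobody has incurred a positive delay or left $f$. Each collector must therefore leave its node $y_o$ at time exactly $3L$, together with at least $\nu_o$ original agents. In particular, nobody reaches $g$ before $D$.

There are $\sum_o\nu_o$ original agents, so exactly $\nu_o$ of them are at $y_o$ at time $3L$. None has had time to cross two edges of length $2L$. Each therefore stayed in the module until it left through $o$, by time $L$. These movements form a run.

(b) Follow the run, moving any initial wait to the next node, and let simultaneous departures from a node form a meeting. Then meet at each $y_o$ at time $3L$, and at $f$ at time $3L+1$. All agents arrive at $D$. By (a), no agent arrives earlier in any plan or joint strategy. Hence this timetable is a PNE, and its outcome dominates every other outcome. ∎

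### 6.2 An exponential lower bound

In the next construction, a convoy drops off one agent and picks up another. Doing so forces a smaller convoy to perform the same exchange twice.

**Theorem 3.** *For every $k\ge6$ there is an instance with $k$ agents and a common target in which a non-dominated PNE exists, and every Pareto-optimal plan and every non-dominated PNE has at least $2^{\lfloor k/3\rfloor-1}$ cooperation segments.*

*Proof.* We define directed acyclic graphs $N_j$ with inputs $X,I$ and outputs $Y,O$, and put $m_j=3j+3$. A *routing* of $N_j$ is a family of $m_j+1$ directed paths such that:

- $m_j$ paths start at $X$ and one starts at $I$;
- $m_j$ paths end at $Y$ and one ends at $O$;
- each node $v$ lies on either no paths or at least $q(v)$ paths.

The graph $N_0$ has the arcs $X\to Y$, $X\to O$ and $I\to Y$. For $j\ge1$, put $m=m_{j-1}$. Take two copies of $N_{j-1}$, with terminals $X^r,I^r,Y^r,O^r$ for $r=1,2$. Add new terminals $X,I,Y,O$, nodes $Z_0,Z_1,Z_2$ of quota $m$, and nodes $B_1,B_2,C_1,C_2$ of quotas $3,2,2,3$, respectively. The new arcs are
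$$X\to B_1\to B_2\to O,\qquad I\to C_1\to C_2\to Y,\qquad X\to Z_0,\qquad Z_2\to Y,$$
$$Z_{r-1}\to X^r,\qquad Y^r\to Z_r,\qquad B_r\to I^r,\qquad O^r\to C_r\qquad(r=1,2).$$
No $N_j$ has a directed path from $I$ to $O$. A routing exists by induction: send $m$ paths through each $Z_r$, and one along each arc $B_r\to I^r$ and $O^r\to C_r$.

We claim that every routing has this form. Let $b_r$ and $c_r$ count the paths on $B_r\to I^r$ and $O^r\to C_r$. The path ending at $O$ uses $B_1$ and $B_2$, and the path starting at $I$ uses $C_1$ and $C_2$. Their quotas give
$$b_2\ge1,\qquad b_1+b_2\ge2,\qquad c_1\ge1,\qquad c_1+c_2\ge2.$$
By conservation, the numbers of paths through $Z_0,Z_1,Z_2$ are
$$m+2-b_1-b_2,\qquad m+2-b_2-c_1,\qquad m+2-c_1-c_2 .$$
Each is at most $m$, and so equals $0$ or $m$.

A path reaches $O^1$ and cannot have come from $I^1$, so $Z_0$ is used. A path enters $I^2$ and cannot leave through $O^2$, so $Z_2$ is used. Hence $b_1+b_2=c_1+c_2=2$. At least $m-2>0$ paths then use $Z_1$, so exactly $m$ do. This forces $b_2=c_1=1$, and hence $b_1=c_2=1$. The claim follows, and both copies receive routings.

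Now assign integer heights that strictly increase along the arcs of $N_j$, with both inputs at height $0$ and both outputs at a common height $L$. Forget the directions, and let each edge length be the difference in height. In a run of duration $L$, every agent must move upward without waiting. Thus the runs are exactly the routings.

Take $j=\lfloor k/3\rfloor-2$. The closure has $3j+4$ original agents and two collectors; pad it to $k$ agents. By Lemma 2, a non-dominated PNE exists, and every plan in the statement contains a routing.

Consider the nodes $C_1$ and $C_2$ of each of the $2^j-1$ nested copies of positive level, including $N_j$ itself. At each of them, the members of a meeting arrive from two different nodes, so a cooperation segment begins. The same holds at the two nodes $y_o$. This gives $2^{j+1}$ segments. ∎

## 7 PSPACE-Completeness

The graph $N_j$ has exponential size. We now make the agents use a single copy of the smaller module twice. The agents in transit then act as the stack of a recursive computation.

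**Theorem 4.** *Let $k$ be part of the input and let times be written in binary. It is PSPACE-complete to decide whether some plan has total travel time at most a given bound. The same holds for deciding whether some plan meets a common deadline. It is PSPACE-hard to decide whether some PNE of the timetable game meets a common deadline. Hardness holds even with a common target and only two delay values.*

### 7.1 Encoding a formula

We reduce from the truth of a quantified Boolean formula $Q_1x_1\cdots Q_nx_n\,\varphi$ with $\varphi$ in conjunctive normal form, which is PSPACE-complete [8]. Repeat clauses until their number is the next power of two, $2^\lambda$, and index them by $\gamma\in\{0,1\}^\lambda$. The formula is equivalent to
$$Q_1x_1\cdots Q_nx_n\ \forall\gamma_1\cdots\forall\gamma_\lambda\ [\text{the value of some }x_\ell\text{ satisfies clause }\gamma].$$
Number its $d=n+\lambda$ quantifiers from the inside out. For an assignment $\xi=(x,\gamma)$, let $\Phi_j(\xi)$ be the truth value of the subformula with the $j$ innermost quantifiers. This value ignores the entries of $\xi$ for the variables that those quantifiers bind.

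Let $\Sigma=\{0,1\}\times\{0,1\}^\lambda$. We construct modules $M_0,\dots,M_d$ with parameters
$$w_j=n+4j,\qquad m_0=1,\qquad m_j=m_{j-1}+3w_{j-1},\qquad L_j=3\cdot140^j.$$
The module $M_j$ has duration $L_j$, a main input $X$, and a main output $Y$. For each *lane* $\ell\le w_j$ and each $\alpha\in\Sigma$, it has a side input $I(\ell,\alpha)$ and a side output $O(\ell,\alpha)$.

For $\sigma,\rho\in\Sigma^{w_j}$, a *$(\sigma,\rho)$-run* starts with $m_j$ agents at $X$ and one at each $I(\ell,\sigma_\ell)$. It ends with $m_j$ agents at $Y$ and one at each $O(\ell,\rho_\ell)$. A word $\sigma$ *encodes* $(x,\gamma)$ if $\sigma_\ell=(x_\ell,\gamma)$ for all $\ell\le n$. Thus lane $\ell\le n$ records $x_\ell$ and all bits of $\gamma$, and the other lanes record nothing.

For level $j\ge1$ and $r\in\{1,2\}$, define $\Gamma_r(\ell,\alpha)\subseteq\Sigma$ as follows.

- If lane $\ell$ does not record the variable of quantifier $j$, the set is $\{\alpha\}$.
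- Otherwise, overwrite that variable's bit in $\alpha$. Use the value $r-1$ if the quantifier is universal, and allow both values if it is existential.

Write $\sigma'\in\Gamma_r(\sigma)$ if $\sigma'_\ell\in\Gamma_r(\ell,\sigma_\ell)$ for all $\ell\le w_{j-1}$. An existential variable is recorded in only one lane. So if $\sigma$ encodes $\xi$, every such $\sigma'$ encodes $\xi$ with that variable reset, and every permitted value occurs.

### 7.2 The modules

**The base.** The module $M_0$ has two further nodes, $u_1$ of quota $2$ and $u_2$ of quota $1$. Edges of length $1$ join $X$ to $u_1$, $u_1$ to $u_2$, and $u_2$ to every output. Edges of length $2$ join every side input to $u_2$. Finally, $I(\ell,(b,\gamma))$ is joined to $u_1$ by an edge of length $1$ whenever $x_\ell=b$ satisfies clause $\gamma$.

The duration $3$ leaves no time for waiting or detours. The agent from $X$ needs a partner at $u_1$ at time $1$, and there is no other constraint. Hence, if $\sigma$ encodes $\xi$,
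$$M_0\text{ has a }(\sigma,\rho)\text{-run}\iff\Phi_0(\xi).\tag{1}$$

**The recursive step.** Write $M'=M_{j-1}$, $m=m_{j-1}$ and $w=w_{j-1}$, and use primes for the terminals of $M'$. Measure time in units of $L_{j-1}$, and let a run of $M_j$ occupy $[-60,80]$.

The *hub* of $M_j$ consists of one copy of $M'$, four nodes $z_1,\dots,z_4$ of quota $m+1$, and five edges of length $2$:
$$z_1X',\qquad Y'z_2,\qquad z_2z_3,\qquad z_3X',\qquad Y'z_4.$$
Put
$$(\theta_1,\theta_2,\theta_3,\theta_4)=(0,5,7,12),\qquad(e_1,e_2)=(3,10).$$
In the intended run, a convoy passes $z_h$ at time $\theta_h$, and *call* $r$ of $M'$ takes place during $[e_r-1,e_r]$.

Outside the hub lie the new terminals and, for each $\ell\le w$ and $\alpha\in\Sigma$, four nodes
$$B_1(\ell,\alpha),\quad B_2(\ell,\alpha),\quad C_1(\ell,\alpha),\quad C_2(\ell,\alpha)$$
of quotas $3,2,2,3$, respectively. The table lists the remaining *outer* edges, for all $\ell\le w$, $\alpha\in\Sigma$, $r\in\{1,2\}$, $\beta\in\Gamma_r(\ell,\alpha)$ and $h\le4$. Each end of an edge has a *mark*, and the length of the edge is the difference of its marks. The edges are undirected; arrows show the direction of increasing marks.

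| Edges | Marks |
|---|---|
| $X\to z_1$ | $-60,\ 0$ |
| $z_4\to Y$ | $12,\ 80$ |
| $X\to B_1(\ell,\alpha)\to B_2(\ell,\alpha)\to O(\ell,\alpha)$ | $-60,\ -40,\ -20,\ 80$ |
| $I(\ell,\alpha)\to C_1(\ell,\alpha)\to C_2(\ell,\alpha)\to Y$ | $-60,\ 40,\ 60,\ 80$ |
| $B_r(\ell,\alpha)\to I'(\ell,\beta)$, an *entry edge* of call $r$ | $20r-60,\ e_r-1$ |
| $O'(\ell,\beta)\to C_r(\ell,\alpha)$, an *exit edge* of call $r$ | $e_r,\ 20r+20$ |
| $I(w+h,\alpha)\to z_h\to O(w+h,\alpha)$ | $-60,\ \theta_h,\ 80$ |

We call the agent that starts in lane $w+h$ *inspector* $h$.

**Lemma 3 (Two Calls).** *The module $M_j$ has a $(\sigma,\rho)$-run if and only if, for each $r\in\{1,2\}$, the module $M_{j-1}$ has a $(\sigma',\rho')$-run with $\sigma'\in\Gamma_r(\rho)$ and $\rho'\in\Gamma_r(\sigma)$. Moreover, every $(\sigma,\rho)$-run of $M_j$ contains two such runs, in disjoint time windows.*

The full proof is in Appendix A.

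*Proof sketch.* The outer edges are too long to be crossed backward. The quotas of the $B$ and $C$ nodes keep so many agents outside the hub that $z_h$ can be passed only at time $\theta_h$, by all the available agents. The inspectors force these four passages. The movements between them form the two calls.

### 7.3 Proof of Theorem 4

We prove two statements by induction on $j$.

1. If $\sigma$ encodes an assignment satisfying $\Phi_j$, then $M_j$ has a $(\sigma,\sigma)$-run.
2. Suppose $\sigma$ and $\rho$ both encode assignments and $M_j$ has a $(\sigma,\rho)$-run. Then $\Phi_j$ holds for the assignment of $\sigma$ if $j$ is even, and for that of $\rho$ if $j$ is odd.

Both hold for $j=0$ by (1). For the first statement, the meaning of quantifier $j$ gives, for each $r$, a word $\sigma'\in\Gamma_r(\sigma)$ whose assignment satisfies $\Phi_{j-1}$. Apply the induction hypothesis and Lemma 3 with $\rho'=\sigma'$.

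For the second, Lemma 3 gives two runs of $M_{j-1}$. Their input words derive from $\rho$ and their output words from $\sigma$, which accounts for the change of parity. By induction, the relevant assignment satisfies $\Phi_{j-1}$ after each of the two resets. These resets cover both values of a universal variable and at least one value of an existential variable. So $\Phi_j$ holds.

Let $\sigma$ be any word encoding an assignment. Then $M_d$ has a $(\sigma,\sigma)$-run exactly when the formula is true. The module has polynomially many nodes, edges and agents, and its lengths have $O(d)$ bits. Take its closure. By Lemma 2, if the formula is true, some PNE has all arrival times equal to $D$. If it is false, no agent arrives by $D$ in any plan or joint strategy. The deadline $D$ and the total bound $kD$ give all three hardness claims.

For membership, we may start each meeting when its last member arrives, so all times are integers. A nondeterministic machine stores each agent's next node and its arrival time there. At each step it either declares an agent finished at its target, or chooses a meeting of unfinished agents together with their next edges. It rejects if a time exceeds the given bound, and checks the objective once all agents have finished. This takes polynomial space, and nondeterministic polynomial space equals PSPACE [9]. ∎

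**Corollary 2.** *For every $d\ge1$ there is an instance of size polynomial in $d$, with $k=O(d^2)$ agents, in which a non-dominated PNE exists, and every Pareto-optimal plan and every non-dominated PNE contains a path with at least $2^d/k$ visits.*

*Proof.* Apply the reduction to $d$ variables and the single clause $x_1\vee\neg x_1$. By Lemmas 2 and 3, every such plan contains $2^d$ runs of $M_0$ in disjoint time windows. Each of them visits $u_1$. ∎

Thus no algorithm can write out even one non-dominated PNE in polynomial time on all instances. This conclusion needs no complexity assumption.

## 8 Conclusions

The single cooperation segment of the two-agent problem becomes $2^{\Theta(k)}$ segments for $k$ agents with group-dependent delays. The upper bound makes optimal planning polynomial for each fixed number of agents. The nesting behind the lower bound makes the general problem PSPACE-complete, even when all agents prefer the same outcome.

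Our constructions use quotas that grow with $k$. It remains open whether the lower bounds hold when cooperation saturates at a constant group size. We also leave open whether the exponent in Theorem 2 can be made polynomial in $k$, and whether all non-dominated PNEs can be computed efficiently for fixed $k\ge3$.

## Appendix A: Proof of Lemma 3

### Direction 1: two calls give a run

Let all agents cross outer edges at their marked times. From $X$, send $m$ agents to $z_1$, and three to $B_1(\ell,\rho_\ell)$ for each $\ell\le w$. Of these three, one enters call 1 at the required side input. The other two continue to $B_2(\ell,\rho_\ell)$, where one enters call 2 and the other proceeds to $O(\ell,\rho_\ell)$.

Execute the given runs of $M'$ during $[2,3]$ and $[9,10]$. Between them, the $m$ agents at $Y'$ return to $X'$ through $z_2$ and $z_3$. After the second run, the $m$ agents at $Y'$ go through $z_4$ to $Y$. Inspector $h$ completes the quota of $z_h$ at time $\theta_h$ and proceeds to $O(w+h,\rho_{w+h})$.

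For $\ell\le w$, the agent from $I(\ell,\sigma_\ell)$ is joined at $C_r(\ell,\sigma_\ell)$ by the agent leaving call $r$ in lane $\ell$. These three agents end at $Y$. All quotas are met, and $Y$ receives $m+3w$ agents.

### Direction 2: a run contains two calls

Fix a $(\sigma,\rho)$-run of $M_j$.

**Step 1: no outer edge is crossed backward.** Suppose an agent crosses outer edges against their arrows $\kappa$ times. With the hub contracted to one node, the arrows form an acyclic graph. So the agent enters the hub at most $\kappa+1$ times.

Along its path, the marks go from $-60$ to $80$. Each stay in the hub accounts for an increase of at most $12$. Each backward crossing has length at least $20$, and the decrease it causes must be made up. The path therefore has length at least
$$140-12(\kappa+1)+40\kappa=128+28\kappa.$$
Since the duration is $140$, we have $\kappa=0$.

Consequently, each agent enters the hub at most once. It enters no earlier than the hub mark of its incoming edge, and leaves no later than the hub mark of its outgoing edge. In particular, the hub is occupied only during $[0,12]$.

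**Step 2: lower bounds on entries and exits.** For $\ell\le w$, the agent ending at $O(\ell,\rho_\ell)$ comes from $X$ through $B_1(\ell,\rho_\ell)$ and $B_2(\ell,\rho_\ell)$. By their quotas, at least one agent enters the hub from this $B_2$, and at least two enter from this $B_1$ and $B_2$ together.

Similarly, the agent starting at $I(\ell,\sigma_\ell)$ passes $C_1(\ell,\sigma_\ell)$ and $C_2(\ell,\sigma_\ell)$. At least one agent goes from the hub to this $C_1$, and at least two go to this $C_1$ and $C_2$ together.

Let $b_r$ and $c_r$ count the agents on all entry and exit edges of call $r$, respectively. Then
$$b_2\ge w,\qquad b_1+b_2\ge2w,\qquad c_1\ge w,\qquad c_1+c_2\ge2w.\tag{2}$$

Call an agent a *visitor* if it enters the hub. At least $w$ of the $m+3w$ agents from $X$ are not visitors. The only visitors from side inputs are the inspectors. So there are at most $m+2w+4$ visitors. For each $h$, exactly one visitor leaves $z_h$ for a side output.

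**Step 3: the node $z_h$ is left only at time $\theta_h$.** For $t\in[0,12]$, call a visitor

- *pending* if it is an inspector $h$ with $\theta_h>t$, or it uses an entry edge of a call $r$ with $e_r\ge t$;
- *gone* if the hub mark of its outgoing edge is less than $t$;
- *active* otherwise.

Only active visitors can be at a $z$ node at time $t$. A gone visitor has left the hub, and a pending inspector has not yet entered. Any other pending visitor enters $M'$ no earlier than $e_r-1$, so it reaches a $z$ node no earlier than $e_r+1>t$.

No visitor is both pending and gone. For a pending inspector this is immediate. For a pending visitor that uses an entry edge of call $r$, note that the outgoing marks are $0,3,5,7,10,12$. Any of these that is less than $t\le e_r$ is also less than $e_r-1$, so the visitor would have to leave before entering.

Each $h$ with $\theta_h\ne t$ accounts for one pending or gone visitor. The entry and exit edges account for a further
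$$\begin{cases}b_1+b_2,&t\le3,\\ c_1+b_2,&3<t\le10,\\ c_1+c_2,&t>10\end{cases}\tag{3}$$
visitors, which is at least $2w$ by (2). Hence at most $m$ visitors are active unless $t$ equals some $\theta_h$. At $t=\theta_h$, at most $m+1$ are active. One of them is inspector $h$, which cannot yet be at any $z$ node other than $z_h$.

Each $z$ node has quota $m+1$, so $z_h$ can be left only at time $\theta_h$. Inspector $h$ does leave it. Therefore exactly $m+1$ visitors are active at time $\theta_h$, all of them leave $z_h$ then, and the quantity (3) equals $2w$.

Taking $t=0,5,12$ and using (2), we obtain $b_1=b_2=c_1=c_2=w$. The bounds for individual lanes in Step 2 are thus equalities. Exactly one agent enters the hub from each $B_r(\ell,\rho_\ell)$, exactly one leaves it for each $C_r(\ell,\sigma_\ell)$, and no other entry or exit edges are used.

**Step 4: extracting the calls.** Fix $r$ and put $h=2r-1$, so that $\theta_h=e_r-3$ and $\theta_{h+1}=e_r+2$. Of the $m+1$ agents that leave $z_h$, one goes to a side output. None goes from $z_3$ to $z_2$, because it could never leave $z_2$. The other $m$ agents therefore reach $X'$ at time $e_r-1$. Let $W$ consist of these $m$ agents and the $w$ agents on entry edges of call $r$.

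Consider the visitors that are neither gone at $\theta_h$ nor pending at $\theta_{h+1}$. They are exactly the members of $W$, the agent leaving $z_h$ for a side output, and inspector $h+1$. All other visitors are outside the hub throughout $[\theta_h,\theta_{h+1}]$. Inspector $h+1$ enters no earlier than $\theta_{h+1}$. It follows that only members of $W$ are in $M'$ during this interval.

The $w$ agents on exit edges of call $r$ are not gone at $\theta_h$. They are gone at $\theta_{h+1}$, and so are not pending then. They therefore appear in the list above, and belong to $W$. The remaining $m$ members of $W$ are active at $\theta_{h+1}$, because $e_r$ is the only outgoing mark strictly between $\theta_h$ and $\theta_{h+1}$. By Step 3, they are at $z_{h+1}$ at that time.

No $z$ node is left strictly between $\theta_h$ and $\theta_{h+1}$. Each member of $W$ therefore stays in $M'$ until it takes either its exit edge or the edge $Y'z_{h+1}$. In both cases it leaves $M'$ by time $e_r$, having entered no earlier than $e_r-1$.

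The members of $W$ meet the quotas of $M'$ without outside help, so their movements form a run of $M'$ during $[e_r-1,e_r]$. By the definition of the entry and exit edges, its input word lies in $\Gamma_r(\rho)$ and its output word lies in $\Gamma_r(\sigma)$. The windows for $r=1$ and $r=2$ are disjoint. ∎
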